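\documentclass[journal,onecolumn]{IEEEtran}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{prop}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\DeclareMathOperator{\Tr}{Tr}
\newcommand{\mc}{\mathcal}
\newcommand{\I}{\mathbb{I}}
\newcommand{\ket}[1]{\lvert #1\rangle}
\newcommand{\bra}[1]{\langle #1\rvert}
\newcommand{\proj}[1]{\ket{#1}\!\bra{#1}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\bi}{\bar\imath}
\newcommand{\bt}{\bar\theta}

\title{Unconditional single-letter one-way distillable entanglement for nearly balanced generalized direct sum states}
\author{Claude}
\date{Autonomous unpublished manuscript}
\begin{document}
\maketitle

\begin{abstract}
Ahmed, Smith and Wu derived a single-letter formula for the one-way distillable entanglement of a family of non-degradable, non-PPT states with two blocks of dimensions $d_0$ and $d_1$. Their derivation assumes a many-copy spin alignment conjecture for the von Neumann entropy. We prove the formula without this assumption whenever $d_0,d_1\ge 8$ and the larger dimension is at most $1.02$ times the smaller. In particular, for every $d_0=d_1=d\ge 8$ the one-way distillable entanglement is exactly $1/d$. In the same range we obtain additivity between different members of the family and the exact quantum capacity of the associated channels. These results follow from a sharp entropy inequality, which establishes the conjecture for any number of copies when the fixed states are maximally mixed in these dimensions and the branch distribution is uniform. Smaller dimensions, larger ratios and the general conjecture remain open.
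\end{abstract}
\tableofcontents

\section{Introduction}

The one-way distillable entanglement of a bipartite state is given by a limit over many copies~\cite{DW},
\[
D_\to(\rho)=\lim_{n\to\infty}\frac1n D^{(1)}_\to(\rho^{\otimes n}).
\]
The limit can be removed when Bob dominates the environment. This is the case for degradable states~\cite{LDS} and under weaker information orderings~\cite{ASW,Hirche}, and the answer is then the coherent information. Much less is known when neither party dominates and Alice has to process her system first.

Ahmed, Smith and Wu~\cite{ASW} studied a basic family of the second kind, the generalized direct sum states
\begin{equation}\label{eq:state}
\rho_{d_0,d_1}=\frac1{2d_0d_1}\sum_{k=0}^{d_0-1}\sum_{l=0}^{d_1-1}
\big(\ket{k}\ket{l}+\ket{l+d_0}\ket{k+d_1}\big)\big(\bra{k}\bra{l}+\bra{l+d_0}\bra{k+d_1}\big).
\end{equation}
Their Proposition~IV.3 states that $D_\to=D^{(1)}_\to$ for these states, and their Proposition~IV.2 is the analogous statement for the quantum capacity. Both proofs invoke their spin alignment conjecture~\cite[Conjecture~III.7]{ASW} for arbitrarily many copies. They prove that conjecture for one copy, and they prove its R\'enyi-2 analogue. Neither case suffices for the application.

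\medskip
\noindent\textbf{Main result.}
We remove the conjecture for an infinite subfamily. If
\begin{equation}\label{eq:range}
d_0,d_1\ge 8\qquad\text{and}\qquad \max\{d_0,d_1\}\le 1.02\,\min\{d_0,d_1\},
\end{equation}
then
\begin{equation}\label{eq:formula}
D_\to(\rho_{d_0,d_1})=D^{(1)}_\to(\rho_{d_0,d_1})
=\frac1{2d_1}\log\frac{d_0+d_1}{d_0}+\frac1{2d_0}\log\frac{d_0+d_1}{d_1}.
\end{equation}
Moreover, $D_\to$ is additive on tensor products of such states, also when the factors have different dimensions. The proof covers some states in which Bob's blocks are larger than Alice's, a case raised in~\cite[Remark~IV.4]{ASW}.

\medskip
\emph{Example.}
For $d\ge8$ we get $D_\to(\rho_{d,d})=1/d$, while the coherent information is $I(A\rangle B)=1-\log d<0$. The second value shows that $\rho_{d,d}$ is not degradable. The first shows that it is neither antidegradable nor PPT~\cite{LDS,HHH}.

\medskip
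\noindent\textbf{Earlier work on spin alignment.}
The original conjecture is due to Leditzky, Leung, Siddhu, Smith and Smolin~\cite{platypus}. Alhejji and Knill~\cite{AK} proved it for classical inputs and proved its analogue for integer R\'enyi orders at least two. The stronger majorization form holds for two systems~\cite{Alhejji} and fails for three~\cite{SongChen}. Mitra~\cite{Mitra} proved the entropy form for three systems, and for families in which each system lies in at most three proper subsets of positive weight. As reported in~\cite{Mitra}, Tripodo~\cite{Tripodo} treats any number of qubits that are selected independently.

These results do not apply to many copies of~\eqref{eq:state} in the range~\eqref{eq:range}. There, $n$ copies give $2n$ systems of dimension at least $8$. The systems are selected in anticorrelated pairs, and each is free in $2^{n-1}$ branches. For the associated channels, Wu and Wang~\cite{WuWang} treated equal dimensions assuming spin alignment, and Wu and Zhou~\cite{WuZhou} gave unconditional upper bounds.

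\medskip
\noindent\textbf{Method.}
We prove an entropy inequality by adding one copy at a time. The difficulty is that the new free system may be entangled with the old ones, in a way that differs from branch to branch.

\paragraph{Ingredient 1: overlap is bounded by a Fisher information}
Adding a copy produces two terms, and entropy is lost through their overlap. We bound the loss by a Fisher information $F$ of each term separately. The bound is tight for aligned inputs.

\paragraph{Ingredient 2: excess Fisher information forces excess entropy}
If $F$ is larger than its aligned value, then the inequality for the old copies holds with a proportional surplus. To prove this we take a worst violation, measure the new system weakly, and compare second variations. Under~\eqref{eq:range} the surplus pays for the overlap.

Several of the tools are known. The log-determinant formula for entropy appears in~\cite{JM} and is used for related problems in~\cite{SWTF,Mitra}. The overlap bound has the form introduced by Nussbaum and Szko\l a~\cite{NS}, and $F$ is built from the Bogoliubov--Kubo--Mori metric. Gour and Friedland~\cite{GF} used second variations of entropy to prove local additivity. The passage from spin alignment to $D_\to$ uses the pinching argument and the instrument of~\cite{ASW}. The main new step is Proposition~\ref{prop:surplus}.

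\medskip
Section~\ref{sec:prelim} fixes notation. Section~\ref{sec:principle} proves the entropy inequality, with one estimate deferred to the appendix. Section~\ref{sec:examples} applies it to states and channels.

\section{Preliminary}\label{sec:prelim}

\subsection{Entropy and trace inequalities}
All spaces are finite dimensional. The von Neumann entropy $S$, the Shannon entropy $H$ and $\log$ use base $2$. For any $X\ge0$, normalized or not, put $s(X)=-\Tr X\ln X$. Then $s(VV^\dagger)=s(V^\dagger V)$. We write $\bi=1-i$ for a bit and $\bt=1-\theta$ for $\theta\in(0,1)$. We use three standard facts.
\begin{itemize}
\item The relative entropy $\Tr X(\ln X-\ln Y)$ of positive operators does not increase under channels~\cite{Lindblad}.
\item $\Tr (XY)^k\le\Tr X^kY^k$ for $X,Y\ge0$ and integers $k\ge1$~\cite{LT}.
\item Let $G\ge0$ have nonzero eigenvalues $x_\mu$, and let $G'$ be Hermitian and supported on the support of $G$. In an eigenbasis of $G$, the coefficient of $\epsilon^2$ in $s(G+\epsilon G')$ is
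\begin{equation}\label{eq:hess}
-\frac12\sum_{\mu,\nu}|G'_{\mu\nu}|^2\int_0^\infty\frac{dt}{(t+x_\mu)(t+x_\nu)}
=-\frac12\sum_{\mu,\nu}|G'_{\mu\nu}|^2\int_0^1\frac{d\theta}{\theta x_\mu+\bt x_\nu}.
\end{equation}
\end{itemize}

\subsection{Distillable entanglement and quantum capacity}
In the Devetak--Winter formula~\cite{DW}, $D^{(1)}_\to(\rho_{AB})$ is the maximum of $\sum_m t_m I(A'\rangle B)_{\rho_m}$ over instruments on $A$ with one Kraus operator per outcome. Here $t_m$ is the probability of outcome $m$ and $\rho_m$ is the resulting state.

For a channel $\Phi$ with complement $\Phi^c$, let $I_c(\rho,\Phi)=S(\Phi(\rho))-S(\Phi^c(\rho))$ and $\mc Q^{(1)}(\Phi)=\max_\rho I_c(\rho,\Phi)$. The quantum capacity is $\mc Q(\Phi)=\lim_n\frac1n\mc Q^{(1)}(\Phi^{\otimes n})$~\cite{Devetak}.

\subsection{Sites and generalized direct sums}
A \emph{site} consists, for $i=0,1$, of a space $E_i$, a state $\sigma_i$ on $E_i$ with largest eigenvalue $\lambda_i$, and a subspace $A_i\subseteq E_i$ of dimension $d_i\ge1$. It defines channels from $A_i$ to $E_0E_1$,
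\[
\mc N_0(\rho)=\rho\otimes\sigma_1,\qquad \mc N_1(\rho)=\sigma_0\otimes\rho .
\]
For $n$ sites, labelled by superscripts, and $x\in\{0,1\}^n$, put
\[
\mc N_x=\bigotimes_{k=1}^n\mc N^{(k)}_{x_k},\qquad S_x=\sum_{k=1}^n S\big(\sigma^{(k)}_{\bar x_k}\big).
\]
The conjecture of~\cite{ASW} concerns identical sites with $A_i=E_i$. It asserts that, for every distribution $q$, the entropy of $\sum_xq_x\mc N_x(\rho_x)$ is minimized by \emph{aligned} inputs. These are the products of fixed top eigenvectors of $\sigma_0$ and $\sigma_1$.

A site also defines a channel $\Phi$ from $A_0\oplus A_1$ to $B=B_0\oplus B_1$ with environment $E_0E_1$. Its isometry sends $\ket u\in A_i$ to $\ket u_{E_i}\ket{\sigma_{\bi}}_{B_iE_{\bi}}$, where $\ket{\sigma_{\bi}}$ purifies $\sigma_{\bi}$. Given probabilities $p=(p_0,p_1)$ and orthonormal bases $\{e_{ik}\}_k$ of $A_i$, the associated state is
\begin{equation}\label{eq:genstate}
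\rho^{p}=(\mathrm{id}\otimes\Phi)(\proj{\alpha}),\qquad
\ket\alpha=\sum_{i=0,1}\sqrt{p_i/d_i}\,\sum_k\ket{e_{ik}}\ket{e_{ik}} .
\end{equation}
The choice $A_i=E_i$, $\sigma_i=\I/d_i$ and $p_0=p_1=1/2$ gives~\eqref{eq:state}.

\section{General principle: an entropy inequality that survives adding a site}\label{sec:principle}

\begin{definition}\label{def:regular}
A site together with a probability vector $(r_0,r_1)$ is \emph{regular} if one of the following holds:
\begin{enumerate}
\item[(a)] $r_0=r_1=1/2$, and $\lambda_{\bi}\le 1/\max\{d_i,8\}$ for $i=0,1$;
\item[(b)] $|r_0-r_1|\le1/100$, and $\lambda_{\bi}\le 1.02/\max\{d_i,50\}$ for $i=0,1$.
\end{enumerate}
We then put $g_i=-\lambda_{\bi}\log r_i$.
\end{definition}

\begin{theorem}\label{thm:main}
Take $n$ regular sites, not necessarily equal. For every distribution $q$ on $\{0,1\}^n$ and all states $\rho_x$ on $\bigotimes_kA^{(k)}_{x_k}$,
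\begin{equation}\label{eq:main}
S\Big(\sum_xq_x\mc N_x(\rho_x)\Big)\ \ge\ H(q)+\sum_xq_x\Big(S_x-\sum_{k=1}^ng^{(k)}_{x_k}\Big).
\end{equation}
Suppose also that each $A_i$ contains a top eigenvector of $\sigma_i$, and that $q$ is a product distribution whose marginal $p$ at each site satisfies $p_i\lambda_{\bi}\propto r_i$. Then aligned inputs give equality, and hence minimize the entropy.
\end{theorem}

The proof needs a formulation of~\eqref{eq:main} that allows an extra system, and two estimates.

\subsection{Block systems and their surplus}
A \emph{block system} consists of a space $R$, finitely many spaces $P_x$, linear spaces $\mc E_x$ of operators $P_x\to R$, and real numbers $h_x$. Given a further space $A$, a \emph{configuration} is a block row
\[
V=[V_x]_x:\ P=\bigoplus_xP_x\longrightarrow A\otimes R,\qquad V_x\in A\otimes\mc E_x .
\]
Its weights are $w_x=\Tr V_x^\dagger V_x$, and its \emph{surplus} is
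\[
\Sigma(V)=s(V^\dagger V)+\sum_xw_x\ln w_x+\sum_xh_xw_x .
\]
The system is \emph{admissible} if $\Sigma\ge0$ for all configurations with $A=\mathbb C$.

\begin{lemma}\label{lem:ancilla}
In an admissible system, $\Sigma(V)\ge0$ for every $A$ and every configuration $V$.
\end{lemma}
\begin{proof}
Write $V=\sum_j\ket j\otimes V^j$ and $G_j=V^{j\dagger}V^j$, so that $G=V^\dagger V=\sum_jG_j$. Apply monotonicity of relative entropy to each pair $(G_j,G)$, with the channel that measures $x$. Summing over $j$ gives
\[
s(G)-\sum_js(G_j)\ \ge\ \sum_{j,x}w^j_x\ln w^j_x-\sum_xw_x\ln w_x ,
\]
where $w^j_x$ are the weights of $V^j$. Hence $\Sigma(V)\ge\sum_j\Sigma(V^j)\ge0$.
\end{proof}

To strengthen this lemma we introduce some notation. Let $X=\sum_\mu x_\mu\proj{\phi_\mu}$ on $AR$ and $Y=\sum_\nu y_\nu\proj{\chi_\nu}$ on $A'R$ be spectral decompositions with $x_\mu,y_\nu>0$. Define
\[
N_{\mu\nu}=\Tr\big[(\Tr_A\proj{\phi_\mu})(\Tr_{A'}\proj{\chi_\nu})\big]\ge0,\qquad
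K_\theta(X,Y)=\sum_{\mu,\nu}N_{\mu\nu}\frac{x_\mu y_\nu}{\theta x_\mu+\bt y_\nu},\qquad
F(X)=\int_0^1K_\theta(X,X)\,d\theta .
\]
With $T_X=X(t+X)^{-1}$, the equality of the two integrals in~\eqref{eq:hess} gives
\begin{equation}\label{eq:Kint}
\int_0^1K_\theta(X,Y)\,d\theta=\int_0^\infty\Tr\big[(\Tr_AT_X)(\Tr_{A'}T_Y)\big]\,dt .
\end{equation}
By dominated convergence, $F$ is continuous on the positive cone.

For a configuration $V$, let $\varrho_x=\Tr_R(V_xV_x^\dagger)/w_x$. If $w_x=0$, let $\varrho_x$ be any state. Put
\[
\tau(V)=\sum_xw_x(1-\Tr\varrho_x^2),\qquad \Delta(V)=F(VV^\dagger)-\sum_xw_x\Tr\varrho_x^2 .
\]
Then
\begin{equation}\label{eq:excess}
F(VV^\dagger)-\Tr VV^\dagger=\Delta-\tau .
\end{equation}
The functions $\Sigma,\tau,\Delta$ are continuous and homogeneous of degree two in $V$. They do not change when $A$ is embedded in a larger space.

\subsection{Second variation under a weak measurement}
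Let $\dim A=d$, and let $Z_1,\dots,Z_{d^2}$ be a Hilbert--Schmidt orthonormal basis of Hermitian operators on $A$. For every operator $M$ on $A$,
\begin{equation}\label{eq:basis}
\sum_aZ_aMZ_a=(\Tr M)\I,\qquad\sum_a\Tr(Z_aM)Z_a=M .
\end{equation}
If $V$ is a configuration and $|\epsilon|<1$, then so is $(\I+\epsilon Z_b)^{1/2}V$. For a function $f$ of configurations, let $\mc Gf(V)$ be the sum over $b$ of the coefficients of $\epsilon^2$ in $f\big((\I+\epsilon Z_b)^{1/2}V\big)$. The weights are affine in $\epsilon$, so $\mc Gw_x=0$.

\begin{lemma}\label{lem:variation}
Let $d\ge4$. The functions $\Sigma,\tau,\Delta$ are analytic at $\epsilon=0$ along these curves. Moreover $\Delta\ge0$, and
\[
\mc G\Sigma=-\frac\Delta2,\qquad \mc G\tau\le-\tau,\qquad
\mc G\Delta\ge-\Big(\frac d2+1\Big)\Delta-\sqrt{(d-2)\,\tau\Delta}.
\]
\end{lemma}
\begin{proof}
Put $X=VV^\dagger$, $G=V^\dagger V$, $G_a=V^\dagger Z_aV$, $\delta_a(x)=\Tr\varrho_xZ_a$ and $m_k(x)=\Tr\varrho_x^k$. For a function $f$ of $x$, write $\mathbb Ef=\sum_xw_xf(x)$.

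\medskip\noindent\textbf{Step 1: the surplus and the purities.}
Along the curve $b$, the operator $G$ becomes $G+\epsilon G_b$ and $w_x$ becomes $w_x(1+\epsilon\delta_b)$. The operator $G_b$ is supported on the support of $G$. In singular bases of $V$ its entries are $\sqrt{x_\mu x_\nu}\bra{\phi_\mu}Z_b\ket{\phi_\nu}$, so~\eqref{eq:basis} gives
\begin{equation}\label{eq:entries}
\sum_b|(G_b)_{\mu\nu}|^2=x_\mu x_\nu N_{\mu\nu}.
\end{equation}
By~\eqref{eq:hess}, $\mc G\Sigma=-\frac12F(X)+\frac12\mathbb Em_2=-\Delta/2$.

The quantity $\mathbb Em_2$ becomes $\mathbb E\big[\Tr\big((\I+\epsilon Z_b)\varrho\big)^2/(1+\epsilon\delta_b)\big]$. Expanding and using~\eqref{eq:basis},
\[
\mc G\,\mathbb Em_2=U:=\mathbb E(1-2m_3+m_2^2).
\]
Since $2m_3\le2m_2^{3/2}\le m_2+m_2^2$, we have $U\ge\tau$. Thus $\mc G\tau=-U\le-\tau$.

\medskip\noindent\textbf{Step 2: $K_\theta(X,X)$ as a squared projection.}
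Fix $\theta$. Consider the real Hilbert space of pairs of operators $P\to AR$, with the real part of the Hilbert--Schmidt inner product. Let $\mc L$ be the real subspace of pairs
\[
\iota(O)=\big(\sqrt\theta\,VO,\ \sqrt{\bt}\,VO^\dagger\big),\qquad O\text{ an operator on }P.
\]
Let $\Pi$ be the orthogonal projection onto $\mc L$, and put $\Omega=\iota(\I)$.

A family $M=(M_x)_x$ of Hermitian operators on $A$ acts on pairs: it multiplies column block $x$ of both entries by $M_x$ on the left. This action is symmetric, and
\[
\ip{M\Omega}{M'\Omega}=\mathbb E\,\mathrm{Re}\Tr(\varrho MM').
\]
If $f$ is a real function of $x$, then $f\Omega=\iota(\bigoplus_xf(x)\I_{P_x})\in\mc L$.

Put $\xi_a=\Pi Z_a\Omega$. We have
\[
\ip{\iota(O)}{Z_a\Omega}=\mathrm{Re}\Tr O^\dagger G_a,\qquad
\|\iota(O)\|^2=\theta\Tr O^\dagger GO+\bt\Tr OGO^\dagger .
\]
Maximize $2\ip{\iota(O)}{Z_a\Omega}-\|\iota(O)\|^2$ entry by entry in an eigenbasis of $G$. With~\eqref{eq:entries} this gives
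\[
K_\theta(X,X)=\sum_a\|\xi_a\|^2 .
\]
The vectors $\eta_a=\xi_a-\delta_a\Omega$ lie in $\mc L$ and are orthogonal to $f\Omega$ for every real $f$. Consequently
\begin{equation}\label{eq:eta}
\Delta_\theta:=\sum_a\|\eta_a\|^2=K_\theta(X,X)-\mathbb Em_2,\qquad
\ip{Z_a\Omega}{\eta_a}=\|\eta_a\|^2,\qquad \sum_a(\Tr Z_a)\eta_a=0 .
\end{equation}
In particular $\Delta=\int_0^1\Delta_\theta\,d\theta\ge0$.

\medskip\noindent\textbf{Step 3: the second variation of $K_\theta(X,X)$.}
Let $C=\I+\epsilon Z_b$, and let $\gamma_b$ be the restriction of $\Pi Z_b$ to $\mc L$. Replacing $V$ by $C^{1/2}V$ replaces $\mc L$ and $\Omega$ by $C^{1/2}\mc L$ and $C^{1/2}\Omega$. The new value of $K_\theta(X,X)$ is therefore
\[
\sum_a\max_{u\in\mc L}\Big\{2\ip{u}{C^{1/2}Z_aC^{1/2}\Omega}-\ip u{Cu}\Big\}
=\sum_{a,c}\Tr(Z_aCZ_cC)\,\ip{\xi_c}{(1+\epsilon\gamma_b)^{-1}\xi_a}.
\]
Since $\|\gamma_b\|\le1$ and $\|\xi_a\|\le\|\Omega\|$, the power series in $\epsilon$ converges uniformly in $\theta$ and may be integrated term by term.

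Let $t_{abc}=\Tr\big(Z_a\{Z_b,Z_c\}\big)$, where braces denote the anticommutator. This tensor is real and symmetric. Collecting the terms in $\epsilon^2$ and summing over $b$ gives
\begin{equation}\label{eq:GK}
\mc GK_\theta=\mathbb E1-\sum_{a,b,c}t_{abc}\ip{\xi_c}{Z_b\xi_a}+\sum_{a,b}\|\gamma_b\xi_a\|^2 .
\end{equation}
We bound the last sum by $\|\gamma_b\xi_a\|^2\ge2\ip{u_{ab}}{Z_b\xi_a}-\|u_{ab}\|^2$, with
\[
u_{ab}=\delta_a\delta_b\Omega+\frac12\sum_ct_{abc}\eta_c\ \in\mc L .
\]
By~\eqref{eq:basis}, $\sum_{a,b}t_{abc}t_{abc'}=2d\Tr(Z_cZ_{c'})+2\Tr Z_c\Tr Z_{c'}$. Together with~\eqref{eq:eta} this gives
\[
\sum_{a,b}\|u_{ab}\|^2=\mathbb Em_2^2+\frac d2\Delta_\theta .
\]
The part of $u_{ab}$ containing $\eta_c$ cancels the contribution of $\eta_c$ to the cubic term of~\eqref{eq:GK}. For the remaining terms use $\sum_b\delta_bZ_b=\varrho$ and $\sum_{b,c}t_{abc}\delta_cZ_b=\{Z_a,\varrho\}$. The result is
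\[
\mc GK_\theta\ge\mathbb E(1-m_2^2)-\frac d2\Delta_\theta+\sum_a\ip{(2\delta_a\varrho-\{Z_a,\varrho\})\Omega}{\xi_a}.
\]
Insert $\xi_a=\delta_a\Omega+\eta_a$ in the last sum. The first part contributes $\mathbb E(2m_2^2-2m_3)$. For the second, set
\[
W_a=Z_a-\{Z_a,\varrho\}+\delta_a(2\varrho-\I).
\]
By~\eqref{eq:eta} it contributes $\sum_a\ip{W_a\Omega}{\eta_a}-\Delta_\theta$. Cauchy--Schwarz now yields
\begin{equation}\label{eq:GK2}
\mc GK_\theta\ge U-\Big(\frac d2+1\Big)\Delta_\theta-\Big(\Delta_\theta\ \mathbb E\sum_a\Tr\varrho W_a^2\Big)^{1/2}.
\end{equation}

\medskip\noindent\textbf{Step 4: the error term.}
Let $\ell_1,\dots,\ell_d$ be the eigenvalues of $\varrho_x$. In its eigenbasis, $\sum_a|(Z_a)_{jk}|^2=1$ for all $j,k$. Expanding the square,
\begin{align*}
\sum_a\Tr\varrho W_a^2
&=\sum_{j,k}\ell_k(1-\ell_j-\ell_k)^2-2\sum_k\ell_k^2(1-2\ell_k)^2+m_2\sum_k\ell_k(1-2\ell_k)^2\\
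&=d(1-2m_2+m_3)-2(1-m_2)+8(m_3-m_4)-4m_2(m_2-m_3)\\
&=(d-2)(1-m_2)-\sum_k\ell_k^2(1-\ell_k)(d+4m_2-8\ell_k).
\end{align*}
For $d\ge4$ we have $d+4m_2-8\ell_k\ge4(1-\ell_k)^2\ge0$. Hence $\mathbb E\sum_a\Tr\varrho W_a^2\le(d-2)\tau$. Integrate~\eqref{eq:GK2} over $\theta$, use $\int_0^1\sqrt{\Delta_\theta}\,d\theta\le\sqrt\Delta$, and subtract $U=\mc G\,\mathbb Em_2$. This gives the bound on $\mc G\Delta$.
\end{proof}

\begin{prop}\label{prop:surplus}
Let $d\ge4$ and $0<\kappa<1$, and put
\[
\beta(d,\kappa)=\frac{8\kappa(\sqrt{d-2}-\kappa)}{(\kappa d+2\sqrt{d-2})^2}.
\]
In an admissible system, every configuration with $\dim A\le d$ satisfies
\begin{equation}\label{eq:surplus}
\Sigma\ \ge\ \beta(d,\kappa)\,\big(\sqrt\Delta-\kappa\sqrt\tau\big)_+^2 ,
\end{equation}
where $(\cdot)_+$ is the positive part. In particular,
\begin{align}
\Sigma&\ge\frac{\ln2}{d}\,(\Delta-\tau)_+ &&\text{if }d\ge8,\label{eq:sa}\\
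\Sigma&\ge\frac{0.83}{d}\,(\Delta-\tau/2)_+ &&\text{if }d\ge50.\label{eq:sb}
\end{align}
\end{prop}
\begin{proof}
We may assume $\dim A=d$. For $0<\zeta<1$,
\begin{equation}\label{eq:tangent}
(\sqrt\Delta-\kappa\sqrt\tau)_+^2\ \ge\ (1-\zeta)\big(\Delta-\kappa^2\tau/\zeta\big),
\end{equation}
with equality when $\zeta\sqrt\Delta=\kappa\sqrt\tau$. Indeed, the right side is nonpositive if $\sqrt\Delta\le\kappa\sqrt\tau$. Otherwise~\eqref{eq:tangent} is the inequality $2\kappa\sqrt{\Delta\tau}\le\zeta\Delta+\kappa^2\tau/\zeta$.

Fix $0<\beta<\beta(d,\kappa)$. Suppose that $\Sigma-\beta(\sqrt\Delta-\kappa\sqrt\tau)_+^2$ has a negative minimum $-\mu$ on the compact set $\Tr V^\dagger V=1$, attained at $V$. By homogeneity, the function
\[
\Psi=\Sigma-\beta(\sqrt\Delta-\kappa\sqrt\tau)_+^2+\mu\sum_xw_x
\]
is nonnegative on all configurations and vanishes at $V$. Put $y=\sqrt{\Delta(V)}$ and $z=\sqrt{\tau(V)}$. Lemma~\ref{lem:ancilla} forces $y>\kappa z$.

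Suppose first that $z>0$. In $\Psi$, replace the square by the right side of~\eqref{eq:tangent} with the fixed value $\zeta=\kappa z/y$. The new function is still nonnegative and vanishes at $V$, so its second variation at $V$ is nonnegative. Lemma~\ref{lem:variation} gives
\[
0\le-\frac{y^2}2+\beta\Big(1-\frac{\kappa z}y\Big)\Big[\Big(\frac d2+1\Big)y^2+(\sqrt{d-2}-\kappa)\,yz\Big].
\]
If $z=0$, every $\varrho_x$ of positive weight is pure and stays pure along the curves. There $\tau=0$ and the square equals $\Delta$, so the same inequality holds.

Put $L=2(\sqrt{d-2}-\kappa)>0$. The arithmetic--geometric mean inequality now gives
\[
y^2\le\frac\beta{\kappa L}\,(Ly-\kappa Lz)\big(\kappa(d+2)y+\kappa Lz\big)
\le\beta\,\frac{(L+\kappa(d+2))^2}{4\kappa L}\,y^2=\frac{\beta}{\beta(d,\kappa)}\,y^2 .
\]
This is impossible because $y>0$. Letting $\beta\uparrow\beta(d,\kappa)$ proves~\eqref{eq:surplus}.

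It remains to choose constants. For $\kappa=2\sqrt{d-2}/(d+4)$ we have $L=\kappa(d+2)$ and $\beta(d,\kappa)=1/(d+2)$. Taking $\zeta=k\kappa^2$ in~\eqref{eq:tangent}, with $k\in\{1,2\}$, gives
\[
\Sigma\ge\frac{c_k(d)}d(\Delta-\tau/k)_+,\qquad c_k(d)=\frac d{d+2}\Big(1-\frac{4k(d-2)}{(d+4)^2}\Big).
\]
Both factors of $c_k(d)$ increase for $d\ge8$. Also $c_1(10)=205/294>0.697>\ln2$ and $c_2(50)>0.834$. This proves~\eqref{eq:sb}, and~\eqref{eq:sa} for $d\ge10$. For $d=8,9$ take $\kappa=3/10$ and $\zeta=\kappa^2$. Then $d(1-\kappa^2)\beta(d,\kappa)$ exceeds $0.704$ and $0.721$, respectively.
\end{proof}

\subsection{The overlap of two branches}
Let $j(x,y)=(x+y)\ln(x+y)-x\ln x-y\ln y$. In the notation used for $K_\theta$, define
\[
J(X,Y)=\sum_{\mu,\nu}N_{\mu\nu}\,j(x_\mu,y_\nu).
\]
Since $\partial_x\partial_yj=1/(x+y)$ and $j$ vanishes on the axes, $j(ax,by)=\int_0^a\!\int_0^b\frac{xy}{ux+vy}\,dv\,du$. The substitution $(u,v)=t(\theta,\bt)$ gives
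\begin{equation}\label{eq:JK}
J(aX,bY)=\int_0^1\min\{a/\theta,\ b/\bt\}\,K_\theta(X,Y)\,d\theta\qquad(a,b>0).
\end{equation}

\begin{lemma}\label{lem:overlap}
Fix a site, let $X_i\ge0$ act on $A_iR$, and put $M_0=X_0\otimes\sigma_1$ and $M_1=\sigma_0\otimes X_1$ on $E_0E_1R$. Then
\begin{equation}\label{eq:overlap}
s(M_0)+s(M_1)-s(M_0+M_1)\le J(\lambda_1X_0,\lambda_0X_1).
\end{equation}
Moreover, for all positive $X$ and $Y$,
\begin{equation}\label{eq:JF}
J(X,Y)\le(\ln2)\big(F(X)+F(Y)\big).
\end{equation}
\end{lemma}
\begin{proof}
As $L\to\infty$ we have $\int_0^L\ln(1+x/t)\,dt=-x\ln x+x(1+\ln L)+o(1)$. Also
\[
\I+\frac{M_0+M_1}t=\Big(\I+\frac{M_0}t\Big)(\I-T_{M_0}T_{M_1})\Big(\I+\frac{M_1}t\Big).
\]
Take log-determinants and integrate. The terms linear in the traces cancel, leaving
\begin{equation}\label{eq:logdet}
s(M_0)+s(M_1)-s(M_0+M_1)=\int_0^\infty\sum_{k\ge1}\frac1k\Tr(T_{M_0}T_{M_1})^k\,dt .
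\end{equation}
The scalar case of~\eqref{eq:logdet} is a formula for $j$, and it implies
\begin{equation}\label{eq:Jpos}
J(X,Y)=\int_0^\infty\sum_{k\ge1}\frac1k\Tr\big[(\Tr_AT_X^k)(\Tr_{A'}T_Y^k)\big]\,dt .
\end{equation}
By the Lieb--Thirring inequality, $\Tr(T_{M_0}T_{M_1})^k\le\Tr T_{M_0}^kT_{M_1}^k$. The operator $M_i$ commutes with $\lambda_{\bi}X_i\otimes\I$ and is bounded by it, so $T_{M_i}^k\le T^k_{\lambda_{\bi}X_i}\otimes\I$. Comparing~\eqref{eq:logdet} with~\eqref{eq:Jpos} proves~\eqref{eq:overlap}.

Formula~\eqref{eq:Jpos} also gives $2J(X,Y)\le J(X,X)+J(Y,Y)$. The function $\theta\mapsto K_\theta(X,X)$ is convex and symmetric about $1/2$, so it is nondecreasing on $[1/2,1]$. There $1/\theta$ is decreasing, with mean $2\ln2$. Chebyshev's integral inequality and~\eqref{eq:JK} give
\[
J(X,X)=2\int_{1/2}^1K_\theta(X,X)\frac{d\theta}\theta\le(2\ln2)F(X),
\]
and~\eqref{eq:JF} follows.
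\end{proof}

For $r_0\neq r_1$ we need the following variant of~\eqref{eq:JF}, which is proved in the appendix.

\begin{lemma}\label{lem:unequal}
Let $V^0,V^1$ be configurations of a block system, with extra systems $A_0,A_1$. Put $X_i=V^iV^{i\dagger}$, $\Delta_i=\Delta(V^i)$ and $\tau_i=\tau(V^i)$. If $r_0+r_1=1$ and $|r_0-r_1|\le1/100$, then for all $\lambda_0,\lambda_1>0$,
\[
J(\lambda_1X_0,\lambda_0X_1)\le\sum_{i=0,1}\lambda_{\bi}\Big[-(\ln r_i)\Tr X_i+\frac45\Big(\Delta_i-\frac{\tau_i}2\Big)\Big].
\]
\end{lemma}

\subsection{Adding a site}
\begin{proof}[Proof of Theorem~\ref{thm:main}]
Take an admissible system and a regular site. Form a new system on $E_0E_1R$ with labels $(i,x)$ and
\[
P_{(i,x)}=P_x\otimes E_{\bi},\qquad
\mc E_{(i,x)}=\{V_x\otimes\sigma_{\bi}^{1/2}:V_x\in A_i\otimes\mc E_x\},\qquad
h_{(i,x)}=h_x-s(\sigma_{\bi})-\lambda_{\bi}\ln r_i .
\]
We claim that it is admissible. A configuration with trivial extra system has the form $V=[V^0\otimes\sigma_1^{1/2},\,V^1\otimes\sigma_0^{1/2}]$, where $V^i$ is a configuration of the old system with extra system $A_i$.

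In the notation of Lemmas~\ref{lem:overlap} and~\ref{lem:unequal}, we have $VV^\dagger=M_0+M_1$ and $s(M_i)=s(X_i)+s(\sigma_{\bi})\Tr X_i$. By~\eqref{eq:overlap},
\[
\Sigma(V)\ \ge\ \Sigma(V^0)+\Sigma(V^1)-\Big[J(\lambda_1X_0,\lambda_0X_1)+\sum_i\lambda_{\bi}(\ln r_i)\Tr X_i\Big].
\]
In case (a) of Definition~\ref{def:regular}, the bracket is at most $\sum_i\lambda_{\bi}(\ln2)(\Delta_i-\tau_i)$ by~\eqref{eq:JF} and~\eqref{eq:excess}. The $i$th term is at most $\Sigma(V^i)$ by~\eqref{eq:sa} with $d=\max\{d_i,8\}$.

In case (b), the bracket is at most $\sum_i\frac45\lambda_{\bi}(\Delta_i-\tau_i/2)$ by Lemma~\ref{lem:unequal}. Since $\frac45\cdot1.02<0.83$, the $i$th term is at most $\Sigma(V^i)$ by~\eqref{eq:sb} with $d=\max\{d_i,50\}$. In both cases $\Sigma(V)\ge0$, which proves the claim.

Start from the system with one label, $R=P=\mc E=\mathbb C$ and $h=0$. Its surplus vanishes for $A=\mathbb C$. After adding the $n$ sites, $\mc E_x$ consists of the operators $\ket{\psi_x}\otimes\bigotimes_k(\sigma^{(k)}_{\bar x_k})^{1/2}$, with $\psi_x$ an arbitrary vector in $\bigotimes_kA^{(k)}_{x_k}$. Taking $\|\psi_x\|^2=q_x$ and dividing $\Sigma\ge0$ by $\ln 2$ gives~\eqref{eq:main} for pure inputs. Concavity of $S$ extends it to mixed inputs.

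For the equality statement, the aligned output is a product, so it suffices to treat one site. The two terms of the output commute, and their supports meet only in the product of the two top eigenvectors. There they have eigenvalues $p_0\lambda_1$ and $p_1\lambda_0$, which are proportional to $r_0$ and $r_1$. The entropy is therefore
\[
H(p)+\sum_ip_iS(\sigma_{\bi})-\frac{j(p_0\lambda_1,p_1\lambda_0)}{\ln2}=H(p)+\sum_ip_i\big(S(\sigma_{\bi})-g_i\big).\qedhere
\]
\end{proof}

\section{Explicit single-letter formulas for non-degradable states and channels}\label{sec:examples}

We first turn Theorem~\ref{thm:main} into a bound on coherent information that is linear in the input.

\begin{lemma}\label{lem:Ic}
Let $\Phi_1,\dots,\Phi_n$ be the channels of $n$ regular sites. Let $\rho$ be an input whose diagonal blocks are $q_x\rho_x$, with $\rho_x$ states. Then
\[
I_c\Big(\rho,\bigotimes_k\Phi_k\Big)\le\sum_xq_x\sum_kg^{(k)}_{x_k}.
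\]
Equality holds if $\rho$ is block diagonal and its blocks give equality in~\eqref{eq:main}.
\end{lemma}
\begin{proof}
Different labels $x$ lead to orthogonal subspaces for Bob. The environment therefore holds $\sum_xq_x\mc N_x(\rho_x)$. Pinching Bob's state to these subspaces does not decrease its entropy, and it has no effect if $\rho$ is block diagonal. The pinched state has entropy $H(q)+\sum_xq_xS_x$. Now apply~\eqref{eq:main}.
\end{proof}

\subsection{Generalized direct sum states}

\begin{theorem}\label{thm:states}
Take a regular site in which each $A_i$ lies in the top eigenspace of $\sigma_i$, and let $p_i\lambda_{\bi}\propto r_i$. The state~\eqref{eq:genstate} satisfies
\[
D_\to(\rho^p)=D^{(1)}_\to(\rho^p)=p_0g_0+p_1g_1 .
\]
Both quantities are additive on every finite tensor product of such states.
\end{theorem}
\begin{proof}
Consider a product of $n$ such states. Alice's instrument commutes with the channels, so we may apply it to $\bigotimes_k\ket{\alpha^{(k)}}$ first. Outcome $m$ leaves a purification of some channel input $\rho_m$, and the instrument has value $\sum_mt_mI_c(\rho_m,\bigotimes_k\Phi_k)$.

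Since the instrument is trace preserving, the average input $\sum_mt_m\rho_m$ has block weights $\prod_kp^{(k)}_{x_k}$. Lemma~\ref{lem:Ic} thus bounds the value by $\sum_k\sum_ip^{(k)}_ig^{(k)}_i$.

For the reverse inequality, use on each factor the instrument of~\cite{ASW}, with Kraus operators
\[
d_1^{-1/2}\proj{e_{0k}}+d_0^{-1/2}\proj{e_{1l}} .
\]
Outcome $(k,l)$ leaves the input $p_0\proj{e_{0k}}\oplus p_1\proj{e_{1l}}$. It is block diagonal and aligned, so its coherent information is $p_0g_0+p_1g_1$. This determines $D^{(1)}_\to$ on all products, and regularization gives $D_\to$.
\end{proof}

\begin{corollary}
Formula~\eqref{eq:formula} holds under~\eqref{eq:range}, and $D_\to$ is additive on tensor products of these states. In particular, $D_\to(\rho_{d,d})=1/d$ for every $d\ge8$.
\end{corollary}
\begin{proof}
Here $\lambda_i=1/d_i$ and $p_i=1/2$, so $r_i=d_i/(d_0+d_1)$. If $d_0=d_1$, condition (a) of Definition~\ref{def:regular} holds. If $d_0\ne d_1$, then~\eqref{eq:range} forces $d_0,d_1\ge50$ and $|r_0-r_1|\le1/101$, so condition (b) holds.
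\end{proof}

\emph{Example (larger blocks for Bob).}
Let $N\ge8$ and $\sigma_0=\sigma_1=\I/N$, and take any $d_0,d_1\le N$ with $p_0=p_1=1/2$. Alice's blocks have dimensions $d_0$ and $d_1$, and both of Bob's have dimension $N$. Condition (a) holds, so $D_\to(\rho^p)=1/N$.

\subsection{Generalized direct sum channels}
For $A_i=E_i$ and $\sigma_i=\I/d_i$, the channel of the site is
\[
\Phi_{d_0,d_1}\begin{pmatrix}X_{00}&X_{01}\\X_{10}&X_{11}\end{pmatrix}
=\begin{pmatrix}(\Tr X_{00})\,\I_{d_1}/d_1&X_{01}^T/\sqrt{d_0d_1}\\[2pt] X_{10}^T/\sqrt{d_0d_1}&(\Tr X_{11})\,\I_{d_0}/d_0\end{pmatrix}.
\]

\begin{prop}
Under~\eqref{eq:range}, $\mc Q(\Phi_{d_0,d_1})=\mc Q^{(1)}(\Phi_{d_0,d_1})=g$, where $g$ is the unique solution of
\[
2^{-gd_0}+2^{-gd_1}=1 .
\]
The capacity is additive on tensor products of these channels. In particular, $\mc Q(\Phi_{d,d})=1/d$ for every $d\ge8$.
\end{prop}
\begin{proof}
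Put $r_i=2^{-gd_{\bi}}$, so that $g_0=g_1=g$. If $d_0=d_1$, condition (a) holds. Otherwise $d_0,d_1\ge50$, and the ratio of $\ln r_0$ and $\ln r_1$, in either order, is at most $1.02$. Since $\ln(0.495)/\ln(0.505)>1.029$, this implies $|r_0-r_1|\le1/100$, and condition (b) holds.

By Lemma~\ref{lem:Ic}, the coherent information of a tensor product is at most the sum of the values $g$ of its factors. The product of aligned block diagonal inputs with $p_i\lambda_{\bi}\propto r_i$ attains this bound.
\end{proof}

\section{Conclusion and Outlook}
In the range~\eqref{eq:range}, the single-letter formulas for $\rho_{d_0,d_1}$ and $\Phi_{d_0,d_1}$ no longer depend on a conjecture. The proof shows that any overlap beyond the aligned value is paid for by extra entropy in the other copies.

We have not proved the formula of~\cite{ASW} for all $(d_0,d_1)$. The threshold $8$ comes from the estimate on $\mc G\Delta$ in Lemma~\ref{lem:variation}, and the ratio $1.02$ comes from Lemma~\ref{lem:unequal}. We have no evidence that either restriction is necessary. The spin alignment conjecture for general branch distributions also remains open: inequality~\eqref{eq:main} holds for every distribution, but it is shown to be sharp only for the product distributions in Theorem~\ref{thm:main}.

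\begin{thebibliography}{99}
\bibitem{DW} I.~Devetak and A.~Winter, Distillation of secret key and entanglement from quantum states, \emph{Proc. R. Soc. A} \textbf{461}, 207 (2005).
\bibitem{LDS} F.~Leditzky, N.~Datta and G.~Smith, Useful states and entanglement distillation, \emph{IEEE Trans. Inf. Theory} \textbf{64}, 4689 (2018).
\bibitem{ASW} R.~G.~Ahmed, G.~Smith and P.~Wu, Single-letter one-way distillable entanglement for non-degradable states, arXiv:2603.23417.
\bibitem{Hirche} C.~Hirche, Quantum estimation, channel orders, and private capacity, arXiv:2610.03706.
\bibitem{HHH} M.~Horodecki, P.~Horodecki and R.~Horodecki, Mixed-state entanglement and distillation: is there a ``bound'' entanglement in nature?, \emph{Phys. Rev. Lett.} \textbf{80}, 5239 (1998).
\bibitem{platypus} F.~Leditzky, D.~Leung, V.~Siddhu, G.~Smith and J.~A.~Smolin, The platypus of the quantum channel zoo, arXiv:2202.08380.
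\bibitem{AK} M.~A.~Alhejji and E.~Knill, Towards a resolution of the spin alignment problem, arXiv:2307.06894.
\bibitem{Alhejji} M.~A.~Alhejji, Refining Ky Fan's majorization relation with linear programming, arXiv:2410.18254.
\bibitem{SongChen} Z.~Song and L.~Chen, A counterexample to the strong spin alignment conjecture, arXiv:2603.25410.
\bibitem{Mitra} S.~Mitra, Entropy minimization by spin alignment on three quantum systems, arXiv:2612.42933.
\bibitem{Tripodo} Tripodo, Coherent information of platypus channels: exact additivity and the one-qutrit-environment bound, Hexagon 2612.04149v2 (2026), Corollary~6.2, as cited in~\cite{Mitra}.
\bibitem{WuWang} P.~Wu and Y.~Wang, Quantum capacity amplification via privacy, arXiv:2510.04527.
\bibitem{WuZhou} Z.~Wu and S.-Q.~Zhou, Extreme capacities in generalized direct sum channels, arXiv:2510.10711.
\bibitem{JM} R.~Jozsa and G.~Mitchison, Symmetric polynomials in information theory: entropy and subentropy, \emph{J. Math. Phys.} \textbf{56}, 062201 (2015).
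\bibitem{SWTF} Z.~Song, X.~Wang, M.~Tomamichel and K.~Fang, Approximate majorization and high-order capacity of quantum depolarizing channels, arXiv:2609.37240.
\bibitem{NS} M.~Nussbaum and A.~Szko\l a, The Chernoff lower bound for symmetric quantum hypothesis testing, \emph{Ann. Statist.} \textbf{37}, 1040 (2009).
\bibitem{GF} G.~Gour and S.~Friedland, The minimum entropy output of a quantum channel is locally additive, \emph{IEEE Trans. Inf. Theory} \textbf{59}, 603 (2013).
\bibitem{Lindblad} G.~Lindblad, Completely positive maps and entropy inequalities, \emph{Commun. Math. Phys.} \textbf{40}, 147 (1975).
\bibitem{LT} E.~H.~Lieb and W.~E.~Thirring, Inequalities for the moments of the eigenvalues of the Schr\"odinger Hamiltonian and their relation to Sobolev inequalities, in \emph{Studies in Mathematical Physics}, Princeton University Press (1976).
\bibitem{Devetak} I.~Devetak, The private classical capacity and quantum capacity of a quantum channel, \emph{IEEE Trans. Inf. Theory} \textbf{51}, 44 (2005).
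\end{thebibliography}

\appendix[The overlap bound for unequal weights]

We compare each operator $X$ on $AR$ with its marginal $X_R=\Tr_AX$, regarded as an operator with trivial extra system. Put $f_X(t)=\Tr_A(Xe^{-tX})$. For square-integrable functions on $(0,\infty)$ with values in the Hermitian operators on $R$, define
\[
K_\theta[f,f']=\int_0^\infty\Tr\big(f(\theta t)f'(\bt t)\big)\,dt,\qquad\|f\|^2=K_{1/2}[f,f].
\]
Then $K_\theta(X,Y)=K_\theta[f_X,f_Y]$ and $K_\theta[f,f']=K_{\bt}[f',f]$. Cauchy--Schwarz gives
\begin{equation}\label{eq:CS}
|K_\theta[f,f']|\le\frac{\|f\|\,\|f'\|}{2\sqrt{\theta\bt}} .
\end{equation}

\begin{lemma}\label{lem:marginal}
Let $X=VV^\dagger$ for a configuration $V$. Put $u=f_{X_R}$, $e=f_X-u$ and $\Gamma=\Delta+\tau$. Then
\[
K_\theta[e,u]+\tau\ge0,\qquad\int_0^1\big(K_\theta[e,u]+\tau\big)\,d\theta\le\frac\Gamma2,\qquad\|e\|^2\le\Gamma .
\]
\end{lemma}
\begin{proof}
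We have $K_\theta[u,u]=\Tr X$, so $K_\theta[e,u]=K_\theta(X,X_R)-\Tr X$. Minimizing entry by entry between eigenbases of $X$ and $\I\otimes X_R$ gives the parallel-sum formula
\[
K_\theta(X,X_R)=\min_O\Big\{\bt^{-1}\Tr O^\dagger XO+\theta^{-1}\Tr(\I-O)(\I\otimes X_R)(\I-O)^\dagger\Big\}.
\]
As a minimum of linear functions, this is superadditive in $X$.

For a pure state whose marginal has eigenvalues $\ell_k$, its value is $\sum_k\ell_k^2/(\theta+\bt\ell_k)\ge\sum_k\ell_k^2$. Decompose $X$ along the columns of the $V_x$, and use convexity of the purity within each block. This gives $K_\theta(X,X_R)\ge\sum_xw_x\Tr\varrho_x^2$, which is the first claim.

By~\eqref{eq:Kint}, $2\int_0^1K_\theta(X,X_R)\,d\theta\le F(X)+F(X_R)=F(X)+\Tr X$. With~\eqref{eq:excess} this is the second claim. Finally, convexity in $\theta$ gives $K_{1/2}(X,X)\le F(X)$. Hence
\[
\|e\|^2=K_{1/2}(X,X)-\Tr X-2K_{1/2}[e,u]\le(\Delta-\tau)+2\tau .\qedhere
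\]
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:unequal}]
By symmetry we may assume $\varepsilon=r_0-r_1\ge0$. Rescale $V^i$ so that $X_i$ becomes $Y_i=\lambda_{\bi}X_i/r_i$. Let $u_i,e_i,\Gamma_i,\Delta_i',\tau_i'$ refer to the rescaled configurations, and put
\[
\Lambda_\theta=K_\theta(Y_0,Y_1)-\bt\Tr Y_0-\theta\Tr Y_1,\qquad \omega(\theta)=\min\{r_0/\theta,\ r_1/\bt\}.
\]
Direct integration gives $\int_0^1\omega\bt\,d\theta=-r_0\ln r_0$ and $\int_0^1\omega\theta\,d\theta=-r_1\ln r_1$. By~\eqref{eq:JK},
\begin{equation}\label{eq:target}
J(\lambda_1X_0,\lambda_0X_1)+\sum_i\lambda_{\bi}(\ln r_i)\Tr X_i=\int_0^1\omega\Lambda_\theta\,d\theta .
\end{equation}
Write $\omega=r_1/\max\{\theta,\bt\}+\omega'$. The function $\omega'$ vanishes on $(0,1/2]$. On $[1/2,1)$ it satisfies $0\le\omega'\le\varepsilon/\theta$, with $\omega'=\varepsilon/\theta$ on $[r_0,1)$. Since $r_0\le0.505$,
\begin{equation}\label{eq:omega}
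\omega'\le2\varepsilon,\qquad\int_0^1\frac{\omega'\,d\theta}{2\sqrt{\theta\bt}}\le\varepsilon,\qquad
\int_0^1\omega'\bt\,d\theta\ge\varepsilon(-\ln r_0-r_1)\ge\frac\varepsilon6 .
\end{equation}

\noindent\textbf{Step 1: the symmetric part.}
By~\eqref{eq:JK}, \eqref{eq:JF} and~\eqref{eq:excess},
\[
\int_0^1\frac{\Lambda_\theta\,d\theta}{\max\{\theta,\bt\}}=J(Y_0,Y_1)-(\ln2)(\Tr Y_0+\Tr Y_1)\le(\ln2)\sum_i(\Delta_i'-\tau_i').
\]

\noindent\textbf{Step 2: the remainder.}
For $\theta\ge1/2$ and $x,y\ge0$, with $0/0=0$,
\[
\bt x+\theta y-\frac{xy}{\theta x+\bt y}=\frac{\theta\bt(x-y)^2}{\theta x+\bt y}\ge\bt\Big(x+y-\frac{4xy}{x+y}\Big).
\]
Sum this over full eigenbases of the marginals of $Y_0$ and $Y_1$ on $R$, weighted by their squared overlaps. These weights form a doubly stochastic matrix, so
\[
K_\theta[u_0,u_1]-\bt\Tr Y_0-\theta\Tr Y_1\le-\bt\,\|u_0-u_1\|^2 .
\]
By bilinearity, for $\theta\ge1/2$,
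\[
\Lambda_\theta\le-\bt\|u_0-u_1\|^2+K_\theta[e_0,u_0]+K_{\bt}[e_1,u_1]
+K_\theta[e_0,u_1-u_0]+K_\theta[u_0-u_1,e_1]+K_\theta[e_0,e_1].
\]
Put $v=\|u_0-u_1\|$. Integrate against $\omega'$ and use~\eqref{eq:CS}, \eqref{eq:omega} and Lemma~\ref{lem:marginal}:
\[
\int_0^1\omega'\Lambda_\theta\,d\theta
\le\varepsilon\Big[-\frac{v^2}6+\Gamma_0+\Gamma_1+\big(\sqrt{\Gamma_0}+\sqrt{\Gamma_1}\big)v+\sqrt{\Gamma_0\Gamma_1}\Big]
\le\frac92\,\varepsilon(\Gamma_0+\Gamma_1).
\]
The last step uses $av-v^2/6\le3a^2/2$.

\medskip\noindent\textbf{Step 3: undoing the rescaling.}
By Steps 1 and 2, the quantity~\eqref{eq:target} is at most
\[
\sum_i\lambda_{\bi}\Big[\frac{r_1}{r_i}(\ln2)(\Delta_i-\tau_i)+\frac{9\varepsilon}{2r_i}(\Delta_i+\tau_i)\Big].
\]
Here $99/101\le r_1/r_i\le1$ and $9\varepsilon/(2r_i)\le1/11$. Inside the bracket, the coefficient of $\Delta_i$ is at most $\ln2+\frac1{11}<\frac45$. The coefficient of $\tau_i$ is at most $-\frac{99}{101}\ln2+\frac1{11}<-\frac25$. Since $\Delta_i,\tau_i\ge0$, the lemma follows.
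\end{proof}

\end{document}
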